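# A Sharp Two-Thirds Law for Heading Control of a Passive Jointed Robot Atop a Moving Platform

Claude

*Autonomous unpublished manuscript*

**Abstract.** A two-link wheeled robot with a spring at its unactuated joint can be steered by accelerating the platform on which it rolls. Moradi and Kelly use this input to track a heading, and infer that the robot can be made to travel persistently in a chosen direction. We determine how accurately the heading can be held during such travel. Suppose that the head link exceeds the tail link in length and in the ratio of rotational inertia to length, and that the robot starts bent with no heading error. If the error must never exceed $\eta$, then the least bound on the platform's acceleration that permits a fixed positive mean speed is $(1+o(1))(K/\eta)^{2/3}$ as $\eta\to0$. The constant $K$ is explicit and depends on neither the speed nor the initial bend. For a large acceleration bound $A$ that falls short of this threshold by at least a fixed factor, the best mean speed is of order $\eta A$. If the heading is held exactly for all time, the robot can advance only a distance of order $\log A$.

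## I. Introduction

A swimming fish yaws a little with every beat of its tail. The wheeled robot studied by Moradi and Kelly [1] does the same as its two links undulate. When the robot's joint is passive and the platform beneath it is driven, one might hope to cancel this yaw and keep the locomotion. The feedback-linearizing controller of [1] suggests as much, since it prescribes the heading as a function of time. That controller loses authority as the robot straightens, however, and its authors observe that the control effort then grows.

Platform actuation was studied earlier by Buchanan et al., who obtained motion primitives for passive Chaplygin beanies [2] and motion-planning tools for a passive three-link snake [3]. Loss of authority over an output is also a familiar subject. Exact tracking at singular points was studied in [4], and necessary conditions for asymptotic tracking appear in [5]. Approximate controllers have been built by modifying the model [6], by switching [7], and recently by continuation [8]. To our knowledge, no earlier work bounds from below the acceleration that a platform needs to make a passive robot both travel and hold its heading.

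The present paper finds that acceleration asymptotically, including the constant. Section II gives the model and states the result. Section III proves the lower bound, which applies to every control law. The mechanism is that a platform with acceleration at most $A$ cannot hold the joint against its spring at angles below order $1/A$. The joint then swings through zero at a rate at least of order $1/A$, and the passage turns the tail through an angle at least of order $A^{-3/2}$. A robot that is not allowed this error must stay bent, and can only crawl. Section IV constructs motions that attain the bounds.

These results concern the largest heading error over an entire motion from a bent state, in the ideal model of [1]. They do not prevent the heading from converging after a larger transient. We place no limit on the platform's velocity or displacement, or on the duration of a maneuver.

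## II. Dynamics of a passive robot on a platform with bounded acceleration

As in [1], the tail and head have masses $m_t,m_h$, lengths $\lambda_t,\lambda_h$, and rotational inertias $J_t,J_h$, all positive. Each link has its center of mass and a wheel at its midpoint, and the wheels cannot slip laterally. The tail's midpoint has position $(x,y)$ relative to the platform. The tail's heading is $\theta$, the head's is $\theta+\alpha$, and the spring stores energy $k\alpha^2/2$ with $k>0$. We assume throughout that

$$\lambda_h>\lambda_t,\qquad J_h/\lambda_h>J_t/\lambda_t. \tag{1}$$

The first inequality is the convention of [1]. The second makes straight head-first coasting stable, as Section IV shows. The link parameters listed in [1] satisfy both.

Put $a=\lambda_t/2$, $b=\lambda_h/2$, $\mu_t=J_t/a^2$, $\mu_h=J_h/b^2$, and $S=\sin\alpha$. Let $(e_t,n_t)$ and $(e_h,n_h)$ be the links' longitudinal and lateral unit vectors. The joint's velocity relative to the platform is $se_t+wn_t$, where $s$ is the tail's rolling speed and $w=a\dot\theta$. Its components in the head's frame are

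$$s_h=s\cos\alpha+wS,\qquad w_h=w\cos\alpha-sS.$$

The head's constraint is $w_h=-b(\dot\theta+\dot\alpha)$, or

$$sS=b\dot\alpha+(b+a\cos\alpha)\dot\theta. \tag{2}$$

Let $u=u_1e_t+u_2n_t$ be the platform's acceleration in an inertial frame. The constraints allow an arbitrary virtual displacement of the joint, so d'Alembert's principle gives

$$m_t(\dot s+u_1)e_t+\mu_t\dot w\,n_t+m_h(\dot s_h+u\cdot e_h)e_h+\mu_h\dot w_h n_h=k\alpha\Big(\frac{n_t}{a}+\frac{n_h}{b}\Big). \tag{3}$$

In the tail's frame this reads

$$M_{11}\dot s+M_{12}\dot w=F_1,\qquad M_{12}\dot s+M_{22}\dot w=F_2, \tag{4}$$

where

$$\begin{aligned}
M_{11}&=m_t+m_h\cos^2\alpha+\mu_hS^2,\qquad M_{12}=(m_h-\mu_h)S\cos\alpha,\\
M_{22}&=\mu_t+m_hS^2+\mu_h\cos^2\alpha,\\
F_1&=-\dot\alpha(\mu_hs_hS+m_hw_h\cos\alpha)-k\alpha S/b-m_tu_1-m_h(u_1\cos\alpha+u_2S)\cos\alpha,\\
F_2&=\dot\alpha(\mu_hs_h\cos\alpha-m_hw_hS)+k\alpha\Big(\frac1a+\frac{\cos\alpha}{b}\Big)-m_h(u_1\cos\alpha+u_2S)S.
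\end{aligned}$$

The matrix $M$ is uniformly positive definite. The energy

$$\tfrac12(m_ts^2+\mu_tw^2+m_hs_h^2+\mu_hw_h^2+k\alpha^2)$$

has derivative $-m_tsu_1-m_hs_h\,u\cdot e_h$, so solutions exist for all time when $u$ is bounded. The straight states $\alpha=w=0$ are invariant under every input, with $\dot s=-u_1$. A robot that starts in such a state cannot be steered at all.

We will use the constants

$$\begin{gathered}
m=\frac{m_tm_h}{m_t+m_h},\qquad \Omega^2=\frac{k(a+b)}{aJ_h},\qquad G=\frac{mb}{J_h},\\
\chi=\frac{bJ_t}{aJ_h},\qquad D=a+\chi b,\qquad g=\frac{(1-\chi)b}{D}.
\end{gathered} \tag{5}$$

By (1), $0<\chi<1$ and $g>0$.

Although [1] treats the problem as having effectively one input, both $\theta$ and $\alpha$ can be prescribed wherever $S\ne0$. Given these two angles as $C^1$, piecewise $C^2$ functions, (2) determines $s$. Then (3) determines $u$, because $e_t$ and $e_h$ are independent. This is an inversion of the kind used for flat systems [9]. The resulting $u$ is a continuous function of the angles and their first two derivatives.

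In particular, keeping the robot at rest on the platform requires

$$u_1=-\frac{k\alpha(a+b\cos\alpha)}{ab\,m_tS},\qquad u\cdot e_h=\frac{k\alpha(b+a\cos\alpha)}{ab\,m_hS}. \tag{6}$$

This acceleration satisfies

$$|u|=\frac{\Omega^2}{G\alpha}+O(1)\ \text{ on }(0,\tfrac\pi2],\qquad |u|=O\big((\pi-\alpha)^{-2}\big)\ \text{ on }[\tfrac\pi2,\pi). \tag{7}$$

A sufficiently slow motion between rest states in $0<\alpha<\pi$ needs an acceleration arbitrarily close to (6).

One more constant comes from the functions

$$\xi_*(\tau)=(1+g)\int_0^\tau e^{-g(\tau^2-r^2)/2}\,dr,\qquad Y_*(\tau)=\frac{\xi_*(\tau)-\tau}{g}. \tag{8}$$

They are odd and satisfy $Y_*'=1-\tau\xi_*$ and $\xi_*'=1+gY_*'$. For $\tau>0$, as long as $Y_*'$ has remained positive, we have $\xi_*>\tau$ and hence $Y_*'<1-\tau^2$. So $Y_*'$ has a first positive zero $\tau_*<1$. This zero is simple, since $Y_*''=-(\xi_*+\tau_*)$ there. Define

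$$\Theta=Y_*(\tau_*)>0,\qquad K=\frac{\Theta\,b^{3/2}\,\Omega^3}{\sqrt3\,GD}. \tag{9}$$

Fix an initial state with $x=y=\theta=\dot\theta=0$ and $\alpha=\alpha_0\in(0,\pi)$, with any rolling speed and platform velocity. An *$(A,\eta)$-motion* is a solution from this state, driven by a measurable input, with $|u|\le A$ and $|\theta|\le\eta$ for all $t\ge0$.

**Theorem.** *Assume (1) and fix such an initial state.*

*(a) Let $0<\kappa<K$. There are constants $A_0$ and $C$ such that, for $A\ge A_0$ and $0\le\eta\le\kappa A^{-3/2}$, every $(A,\eta)$-motion satisfies, for all $t\ge0$,*

$$\frac1{CA}\le\alpha\le\pi-\frac1{C\sqrt A}, \tag{10}$$

$$-b\log A-C-C\eta At\le x\le\frac b2\log A+C+C\eta At,\qquad |y|\le C\eta At. \tag{11}$$

*(b) The constants can be chosen so that, in the same range, some $(A,0)$-motion reaches $x\ge\frac b2\log A-C$, another reaches $x\le-b\log A+C$, and some $(A,\eta)$-motion has $\lim x(t)/t\ge\eta A/C$.*

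*(c) Let $\kappa>K$ and $s_0>0$. For all sufficiently large $A$, there is an $(A,\kappa A^{-3/2})$-motion in which the platform is at rest after a finite time, $\alpha\to0$, and $s$ converges to a limit greater than $s_0$.*

**Corollary.** *Under the same assumptions, fix $s_0>0$. Let $A(\eta)$ be the infimum of those $A$ for which some $(A,\eta)$-motion has $\limsup|(x,y)|/t\ge s_0$. Then*

$$A(\eta)=(1+o(1))\,(K/\eta)^{2/3}\qquad(\eta\to0).$$

To deduce the corollary, take $A=(\kappa/\eta)^{2/3}$. If $\kappa<K$, part (a) bounds the mean speed by $O(\eta^{1/3})$, for this acceleration bound and all smaller ones. If $\kappa>K$, part (c) supplies the required motion.

The parameters in [1] are $m_t=\lambda_t=1$, $m_h=\lambda_h=2$, $J_t=1/4$, and $J_h=2$. They give $g=1$ and $K=3\sqrt2\,\Theta k^{3/2}$. Numerically, $\Theta\approx0.499$, so the threshold is about $1.65\,k\,\eta^{-2/3}$.

## III. Limits on the locomotion of a robot with small heading error

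Below, $c$ and $C$ denote positive constants that may change from line to line. These and the constants in $O(\cdot)$ are independent of $A$, $\eta$, time, and the input. We first isolate two combinations of the angles on which the platform acts only weakly when the links are nearly parallel:

$$\beta=\alpha+(1-\chi)\theta,\qquad \gamma=\pi-\alpha-(1+\chi)\theta.$$

**Lemma 1.** *Let $W=|w|+|w_h|$ and $E=W^2+|\alpha S|+S^2|u|$. Then*

$$\dot s=-u_1+O(|S||u|+E)\qquad(|\alpha|\le\pi), \tag{12}$$

$$\ddot\beta=-\Omega^2\alpha+G\alpha^2u_2+O(|\alpha|E)\qquad(|\alpha|\le\pi/2), \tag{13}$$

$$\ddot\gamma=-\frac{k(b-a)}{aJ_h}\,\alpha+O(S^2|u|+SE)\qquad(\pi/2\le\alpha\le\pi). \tag{14}$$

*Proof.* Both $\dot\alpha$ and $s_hS=w-w_h\cos\alpha$ are $O(W)$. Therefore

$$F_1=-(m_t+m_h)u_1-m_hSu_2\cos\alpha+O(E),\qquad SF_2=O(E).$$

Since $M_{11}=m_t+m_h+O(S^2)$ and $M_{12}=O(|S|)$, solving (4) gives

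$$\dot s+u_1=-\frac{m_h}{m_t+m_h}Su_2\cos\alpha+O(E),\qquad S\dot w=O(E).$$

This proves (12). It also gives

$$S\dot w_h=S\dot w\cos\alpha-S^2\dot s-Ss_h\dot\alpha=O(E)$$

and

$$\dot s_h+u\cdot e_h=(\dot s+u_1)\cos\alpha+Su_2+S\dot w+w_h\dot\alpha=\frac{m_t}{m_t+m_h}Su_2+O(E).$$

Take the $n_t$ component of (3), and write $\cos\alpha=\pm1+O(S^2)$ according to its sign. The result is

$$\mu_t\dot w\pm\mu_h\dot w_h=k\alpha\Big(\frac1a\pm\frac1b\Big)-mS^2u_2+O(|S|E).$$

The left side equals $-\mu_hb\ddot\beta$ for the upper sign and $-\mu_hb\ddot\gamma$ for the lower sign. This proves (13) and (14). ∎

To use these estimates we need to bound the velocities. A bent robot that rolls quickly must turn, so a bound on the heading provides one.

**Lemma 2.** *There are constants $N,\Lambda$ with the following property. In any $(A,\eta)$-motion with $A\ge1$, whenever $0<\alpha\le\pi-1/A$ and $S\ge N\eta$,*

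$$|s|+|w|/S\le\Lambda\sqrt A.$$

*Proof.* Put $\zeta=w/S$, $Z=|s|+|\zeta|$, and $z=\log\tan(\alpha/2)$. Then $S=1/\cosh z$ and $\alpha/S\le C(1+e^z)$. By (2), $\dot z=\dot\alpha/S=O(Z)$.

The velocity terms in $M_{11}F_2-M_{12}F_1$ equal $S$ times a quadratic form in $(s,\zeta)$ with bounded coefficients. The coefficient of $s^2$ in this form is

$$\frac{M_{11}(M_{22}-\mu_t)-M_{12}^2}{b}=\frac{m_t(m_hS^2+\mu_h\cos^2\alpha)+m_h\mu_h}{b}.$$

Hence, for a function $q(\alpha)$ bounded above and below by positive constants,

$$\ddot\theta=S\big[q(\alpha)s^2+O(|\zeta|Z+A+e^z)\big]. \tag{15}$$

It follows from (4) and (15) that $|\dot s|+|\dot\zeta|\le C(Z^2+A+e^z)$.

Suppose that the hypotheses hold at $t_0$, but $V=Z(t_0)>\Lambda\sqrt A$, where $\Lambda\ge1$. Write $S_0=S(t_0)$, and note that $e^{z(t_0)}\le2A$. The differential inequalities above give a constant $c_1>0$, independent of $N$ and $\Lambda$, such that on $I=[t_0,t_0+c_1/V]$,

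$$|z-z(t_0)|\le\tfrac12,\qquad \tfrac12V\le Z\le2V,\qquad \tfrac12S_0\le S\le2S_0,\qquad |\ddot\theta|\le CS_0V^2.$$

We now use the usual argument for Landau's interpolation inequality. For $N\ge1$, each point of $I$ lies in a subinterval of length $c_1/(V\sqrt N)$. Somewhere in that subinterval, $|\dot\theta|\le2\eta V\sqrt N/c_1$. Since $\eta\le S_0/N$, the bound on $\ddot\theta$ gives $|\dot\theta|\le CS_0V/\sqrt N$ throughout $I$. Thus $|\zeta|\le CV/\sqrt N$.

For large $N$ this implies $|s|\ge V/4$. For large $N$ and $\Lambda$, (15) then gives $\ddot\theta\ge c_2S_0V^2$ on $I$, with $c_2$ independent of both. The second difference of $\theta$ at the endpoints and midpoint of $I$ is therefore at least $c_2c_1^2S_0/4$. It is also at most $4\eta\le4S_0/N$, a contradiction for large $N$. ∎

Next we examine a passage through $\alpha=0$. Its time scale is $\Delta=\sqrt{b/A}$. If $\dot\beta(t_0)=-v<0$, set

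$$\tau=\frac{t-t_0}{\Delta},\qquad \sigma=\frac{s\Delta}{b},\qquad \xi=-\frac{\alpha}{v\Delta},\qquad Y=\frac{D(\theta-\theta(t_0))}{bv\Delta}. \tag{16}$$

Primes denote derivatives with respect to $\tau$.

**Lemma 3.** *Fix $L$. Suppose that $|u|\le A$, and that at $t_0$ we have $0<v\le L/A$, $|\alpha|\le Lv\Delta$, and $|s|\le L\sqrt A$. For large $A$, on the part of $|\tau|\le L$ where $t\ge0$, the functions $\sigma,\xi,Y$ are bounded and satisfy*

$$\sigma'=-\frac{u_1}{A}+O(A^{-1}),\qquad Y'=1-\sigma\xi+O(A^{-1}),\qquad \xi'=1+gY'+O(A^{-1}). \tag{17}$$

*Moreover, $\dot\beta=-v(1+O(A^{-1}))$. The constants depend on $L$ but not on $v$.*

*Proof.* Let $p=-\dot\beta/v$. Equation (2) can be written as

$$(a\cos\alpha+\chi b)\dot\theta=sS-b\dot\beta. \tag{18}$$

While $(\sigma,\xi,p)$ remains in a fixed bounded set, we have $\alpha=O(v\Delta)=O(A^{-3/2})$. By (18), $W=O(v)$, and so $E=O(v^2)$. Equations (18), (12), and (13) give

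$$Y'=p-\sigma\xi+O(\alpha^2),\qquad \xi'=p+gY',\qquad \sigma'=-u_1/A+O(v\Delta),\qquad p'=O(\Delta^2).$$

As long as these errors are at most one, $|\sigma'|\le2$, $|p'|\le1$, and $\xi$ obeys a linear equation with bounded coefficients. Gronwall's inequality then bounds $(\sigma,\xi,p)$ on $|\tau|\le L$ in terms of $L$ and the robot's parameters alone. Choose the bounded set larger than this bound. For large $A$ the solution cannot leave it. Finally, $p(0)=1$ gives $p=1+O(A^{-1})$. ∎

In the limiting equations, the least possible swing of the heading can be found exactly.

**Lemma 4.** *Suppose that $\sigma$ is 1-Lipschitz on $\mathbb R$, that $Y'=1-\sigma\xi$ and $\xi'=1+gY'$, and that $Y$ is bounded. Then $\sup Y-\inf Y\ge2\Theta$.*

*Proof.* The function $\xi-\tau-gY$ is constant, so $\xi$ has a zero. Translate it to $\tau=0$. Solving $\xi'=1+g-g\sigma\xi$ gives, for $\tau>0$,

$$\xi(\tau)-\xi(-\tau)=(1+g)\int_0^\tau\Big(e^{-g\int_r^\tau\sigma(q)\,dq}+e^{g\int_r^\tau\sigma(-q)\,dq}\Big)\,dr.$$

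We have $\sigma(q)-\sigma(-q)\le2q$. By the inequality of arithmetic and geometric means, the integrand is at least $2e^{-g(\tau^2-r^2)/2}$. Hence $\xi(\tau)-\xi(-\tau)\ge2\xi_*(\tau)$, which means $Y(\tau)-Y(-\tau)\ge2Y_*(\tau)$. Take $\tau=\tau_*$. ∎

*Proof of Theorem (a).* Put

$$\bar\eta=\kappa A^{-3/2},\qquad \beta_*=\frac{\Omega^2}{GA},\qquad v_*=\frac{\Omega\beta_*}{\sqrt3}.$$

With this notation, (9) becomes

$$KA^{-3/2}=\Theta\,bv_*\Delta/D. \tag{19}$$

Let $T\le\infty$ be the first time at which $\alpha$ equals $2N\bar\eta$ or $\pi-1/A$. For large $A$, Lemma 2 applies up to time $T$ and gives

$$|s|\le C\sqrt A,\qquad W\le C\sqrt A\,S,\qquad E\le CAS^2+\alpha S. \tag{20}$$

*The robot cannot approach the folded configuration.* Write $\delta=\pi-\alpha$, so that $|\gamma-\delta|\le2\bar\eta$. By (14), (20), and $b>a$, there are $c_3,c_4>0$ such that $\ddot\gamma\le-c_4$ whenever $\delta\le2c_3/\sqrt A$ and $t<T$.

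Suppose that $\gamma$ falls to $c_3/\sqrt A$ by time $T$. Its derivative is nonpositive when it first does so. It therefore continues to decrease, with $\ddot\gamma\le-c_4$, until time $T$. This time must be finite, with $\delta(T)=1/A$. Integration gives

$$\dot\gamma(T)^2\ge2c_4\big(c_3/\sqrt A-2/A\big).$$

But (20) gives $\dot\gamma(T)^2\le CW^2\le C/A$, a contradiction for large $A$. Thus $\delta\ge c/\sqrt A$ up to time $T$.

*The robot cannot approach the straight configuration.* Fix $\varepsilon\in(0,1)$ with $\kappa<(1-\varepsilon)K$. Suppose that, for arbitrarily large $A$, there are motions in which $\beta$ falls to $(1-\varepsilon)\beta_*$ by time $T$. For $\alpha\le\pi/2$, (13) and (20) give

$$\ddot\beta\le-\Omega^2\alpha+GA\alpha^2+CA\alpha^3.$$

For large $A$, the right side is at most $-c\alpha$ when $0<\alpha\le(1-\varepsilon/2)\beta_*$. Since $|\beta-\alpha|\le\bar\eta$, the function $\beta$ continues to decrease until time $T$. Again $T$ is finite, now with $\alpha(T)=2N\bar\eta$. During this descent,

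$$\ddot\beta\le-\Omega^2\beta+GA\beta^2+O(A^{-3/2}).$$

Multiply by $\dot\beta\le0$ and integrate. With $v=-\dot\beta(T)$, we obtain

$$v^2\ge2\int_0^{(1-\varepsilon)\beta_*}(\Omega^2r-GAr^2)\,dr-O(A^{-5/2})=(1-\varepsilon)^2(1+2\varepsilon)v_*^2-O(A^{-5/2}).$$

So $v\ge(1-\varepsilon)v_*$ for large $A$. Also $v\le CW\le C/A$ by (20).

Lemma 3 therefore applies at $t_0=T$ for every sufficiently large fixed $L$. Its window cannot reach $t=0$, because $\alpha=O(A^{-3/2})$ on the window while $\alpha(0)=\alpha_0$. By the Arzelà–Ascoli theorem and a diagonal argument, a subsequence of the rescaled motions converges locally uniformly on $\mathbb R$ to a solution of the equations in Lemma 4, with $\sigma$ 1-Lipschitz. By (16) and (19), the oscillation of each rescaled $Y$, and hence of the limit, is at most

$$\frac{2D\bar\eta}{(1-\varepsilon)bv_*\Delta}=\frac{2\Theta\kappa}{(1-\varepsilon)K}<2\Theta.$$

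This contradicts Lemma 4. Consequently $T=\infty$, and (10) and (20) hold for all time.

*A robot that stays bent can only crawl.* We claim that

$$|\dot\beta|\le CAS^2. \tag{21}$$

If $\alpha\ge A^{-1/2}$, then $S\ge cA^{-1/2}$ by (10), and the claim follows from (20).

Otherwise $\beta\le2A^{-1/2}$. In this region $\beta$, $\alpha$, and $S$ are comparable and at least $c/A$, so (13) gives $|\ddot\beta|\le C_1A\beta^2$. Suppose that $H=\dot\beta^2-\frac23C_1A\beta^3$ is positive at some time, and follow the motion in the direction of time in which $\beta$ decreases. Then

$$dH=2(\ddot\beta-C_1A\beta^2)\,d\beta\ge0,$$

so $|\dot\beta|$ stays bounded away from zero. Either $\beta$ reaches zero, contrary to (10), or we reach $t=0$ with $\beta\le2A^{-1/2}$, contrary to $\beta(0)=\alpha_0$. Hence $\dot\beta^2\le CA\beta^3\le CA^2S^4$, proving (21).

By (2),

$$s=b\dot z+R(\alpha)\dot\theta,\qquad z=\log\tan\frac\alpha2,\qquad R(\alpha)=\frac{b+a\cos\alpha}{\sin\alpha}. \tag{22}$$

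Define $\Phi(\beta,\theta)=\int_0^\theta R(\beta-(1-\chi)r)\,dr$. Since $\eta/S=O(A^{-1/2})$, along the motion we have $|\Phi|\le C\eta/S\le C$ and $|\partial_\beta\Phi|\le C\eta/S^2$. Thus, by (21),

$$R(\alpha)\dot\theta=\dot\Phi-\dot\beta\,\partial_\beta\Phi=\dot\Phi+O(\eta A).$$

It follows that $\int_0^ts\,dt=bz(t)+O(1+\eta At)$. By (10),

$$-\log A-C\le z\le\tfrac12\log A+C.$$

Finally, $\dot x=s\cos\theta=s+O(\eta\sqrt A)$ and $\dot y=s\sin\theta=O(\eta\sqrt A)$. This proves (11). ∎

## IV. Platform motions that attain the limits

The constructions prescribe both angles wherever the robot is bent. They prescribe the platform's acceleration directly during passages through $\alpha=0$.

*Proof of Theorem (b).* Keep $\theta=0$ and bring the robot to rest, which requires only $|u|=O(1)$. For a large constant $B$, (7) allows us to move slowly to $\alpha=B/A$ or to $\alpha=\pi-B/\sqrt A$ and remain there, with $|u|\le A$. Since $x=b(z-z(0))$ by (22), these motions attain the two logarithmic bounds.

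For the last assertion, move slowly to rest at $\alpha=2B/A$, and then prescribe

$$\alpha=\frac BA\big(2+\varphi(t)\sin t\big),\qquad \theta=\eta\,\varphi(t)\cos t,$$

where $\varphi$ is a fixed smooth ramp from 0 to 1, translated to begin at that time. Then $s,\dot s=O(1)$ by (2), while $W,\ddot\beta=O(B/A)$. Equations (12) and (13) give

$$|u|\le CA/B+C+C(B/A)|u|,$$

with $C$ independent of $B$ once $A$ is large. Choosing first $B$ and then $A$ large makes $|u|\le A$.

After the ramp, (22) shows that each period advances $x$ by

$$\frac{(a+b)\eta A}{B}\int_0^{2\pi}\frac{-\sin t}{2+\sin t}\,dt+O(\eta).$$

The integral equals $2\pi(2/\sqrt3-1)>0$. ∎

For part (c), define a *hold with parameter $U$*, where $|U|\le A$, to be a motion with

$$\dot\theta=0,\qquad \ddot\alpha=-\Omega^2\alpha+G\alpha^2U,\qquad \alpha\ne0.$$

Suppose that $|\alpha|\le C/A$ and $|s|\le C\sqrt A$ during a hold. From $s=b\dot\alpha/S$ we get $\dot s=-s^2/b+O(1)$. Also $E=O(\alpha^2(A+|u|))$. Equations (12) and (13) give $(u_1,u_2)=(s^2/b,U)+O(1+|u|/A)$. Hence $|u|=O(A)$ and

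$$(u_1,u_2)=(s^2/b,\ U)+O(1). \tag{23}$$

*Proof of Theorem (c).* Fix $\kappa'\in(K,\kappa)$ and a small $\varepsilon>0$, to be chosen in Step 2.

*Step 1: preparation.* With $\theta=0$, bring the robot to rest at a fixed angle $\alpha_+\in(0,\pi)$ satisfying $\cos\alpha_+<-a/b$. Next bring it to rest at $\alpha=\pi/2$, and then turn it monotonically to $\theta=-\kappa'A^{-3/2}$. These motions need only $|u|=O(1)$.

Now move slowly, at constant heading, to rest at $\alpha_1=\beta_*/(1-\varepsilon)$. By (7), this needs $|u|\le(1-\varepsilon)A+O(1)$.

*Step 2: release.* Use a hold with $U=(1-\varepsilon)^2A$ until $\alpha=\varepsilon\alpha_1$. Here $\ddot\alpha\le-\varepsilon\Omega^2\alpha$ and $s=O(1)$, so $|u|\le A$ by (23). Then switch to $U=0$. The quantity $\dot\alpha^2+\Omega^2\alpha^2$ is now constant, with value

$$\rho_1^2=\Omega^2\alpha_1^2\Big[1-\tfrac23(1-\varepsilon)(1-\varepsilon^3)\Big].$$

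The ratio $\rho_1/v_*$ depends only on $\varepsilon$ and tends to one as $\varepsilon\to0$. Choose $\varepsilon$ so that $K\rho_1/v_*<\kappa'$.

*Step 3: passages and braking.* Suppose that the robot is in a hold with $U=0$, that $|\alpha|$ is decreasing, and that

$$\dot\alpha^2+\Omega^2\alpha^2=\rho_n^2,\qquad A^{-7/4}\le\rho_n\le\rho_1.$$

By reflection we may assume $\alpha>0$. The speed $s=b\dot\alpha/S$ decreases toward $-\infty$. End the hold when $s=-\tau_*\sqrt{bA}$. Until then, $|u|\le\tau_*^2A+O(1)\le A$. At that instant,

$$v=-\dot\alpha=\rho_n(1+O(A^{-1})),\qquad \sigma=-\tau_*,\qquad \xi=-1/\tau_*+O(A^{-1}).$$

Now apply $u=-Ae_t$, and shift the scaled time so that it begins at $-\tau_*$. Since $\xi_*(-\tau_*)=-1/\tau_*$, Lemma 3 and Gronwall's inequality show that $(\sigma,\xi,Y')$ stays within $O(A^{-1})$ of $(\tau,\xi_*,Y_*')$ on bounded intervals.

The zero of $Y_*'$ at $\tau_*$ is simple, so $\dot\theta$ vanishes at some $\tau=\tau_*+O(A^{-1})$. End the passage there. By (19), the heading has changed by an amount

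$$j_n=2KA^{-3/2}\,\frac{\rho_n}{v_*}\,\big(1+O(A^{-1})\big). \tag{24}$$

Because $Y_*$ is increasing on $[-\tau_*,\tau_*]$, the heading has stayed within $O(j_n/A)$ of the interval between its initial and final values.

The joint angle now has the opposite sign, and its magnitude is increasing. We have

$$|\alpha|=O(\rho_n\Delta),\qquad |\dot\alpha|=\rho_n(1+O(A^{-1})),\qquad s^2/b=\tau_*^2A+O(1).$$

Put $\nu=(1-\tau_*^2)/2$, and use a hold with $U=-\nu A\operatorname{sgn}\alpha$ until $\dot\alpha=0$. The speed $s$ decreases to zero, so $|u|\le(\tau_*^2+\nu)A+O(1)\le A$.

This hold conserves $\dot\alpha^2+\Omega^2\alpha^2+\frac23G\nu A|\alpha|^3$. If $\rho_{n+1}=\Omega|\alpha|$ at its end, then

$$\rho_{n+1}^2\Big(1+\frac{2G\nu}{3\Omega^3}A\rho_{n+1}\Big)=\rho_n^2\big(1+O(A^{-1})\big). \tag{25}$$

If $\rho_{n+1}<A^{-7/4}$, go to Step 4. Otherwise (25) gives $\rho_{n+1}\le(1-cA^{-3/4})\rho_n$, and we switch to $U=0$ and repeat.

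All constants are uniform in $n$, so the process ends after finitely many passages. The relative decrease $cA^{-3/4}$ exceeds the relative errors in (24), so the $j_n$ decrease. The heading changes alternate in sign, and the first is positive and smaller than $2\kappa'A^{-3/2}$. Throughout Steps 1–3, therefore,

$$|\theta|\le\kappa'A^{-3/2}+O(A^{-5/2}).$$

*Step 4: coasting.* The robot is now at rest with $\alpha=O(A^{-7/4})$. Apply $u=-e_t$ for a time $s_0+1$. Comparison with an exactly straight robot shows that $(\alpha,w,s)$ ends within $O(A^{-7/4})$ of $(0,0,s_0+1)$, and that the heading changes by $O(A^{-7/4})$. Then set $u=0$.

By (13) and (18), the linearization about straight coasting at speed $s$ is

$$\ddot\alpha+\frac{gs}{b}\,\dot\alpha+(1+g)\Omega^2\alpha=0.$$

Energy is conserved, and near this state its level sets are graphs over $(\alpha,w)$. Since $g>0$, straight coasting is exponentially stable within each level set, uniformly for $s$ near $s_0+1$. Measuring time from the start of coasting, we get $|\alpha|+|w|\le CA^{-7/4}e^{-ct}$.

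The heading thus changes by a further $O(A^{-7/4})$ and converges to some $\theta_\infty$. The speed converges to $s_0+1+O(A^{-7/4})$. For large $A$ we have $\sup|\theta|<\kappa A^{-3/2}$ over the whole motion.

*Step 5: stopping the platform.* The platform now has a constant velocity $P$. Let $e_\infty=(\cos\theta_\infty,\sin\theta_\infty)$. By (6), the accelerations that keep the robot at rest at $\alpha_+$ and at $\pi/2$ have longitudinal components of opposite signs. For large $A$, the same is true of their components along $e_\infty$.

Inserting a pause at either rest state in Step 1 changes $P$ and merely delays the later motion relative to the platform. We can therefore arrange that $P\cdot e_\infty=0$.

If $P\ne0$, apply the constant acceleration $-P/|P|$ for a time $|P|$, beginning at a late time $t_1$. This stops the platform. It would have no effect on a straight robot with heading $\theta_\infty$, for which $u_1=0$. By continuous dependence and the stability established in Step 4, its effect on the heading and the limiting speed tends to zero as $t_1\to\infty$. A sufficiently large $t_1$ preserves both strict inequalities. ∎

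## V. Conclusions and future work

Prescribing the heading of this robot does not by itself secure its locomotion. Under (1), a robot that starts bent and holds its heading exactly for all time can advance at most $\frac14\lambda_h\log A+O(1)$. This applies to the unregularized controller of [1], started with zero error on a constant reference, whenever it yields a motion with acceleration at most $A$. It applies equally to every other way of sharing the effort between the two inputs. Travel at a fixed speed becomes possible at a heading tolerance of $(K+o(1))A^{-3/2}$. The motion constructed in Section IV attains this tolerance by keeping the heading constant between passages through the straight configuration and letting it swing briefly during each one.

We have not determined the corresponding law when (1) fails, or when the platform's velocity is bounded in place of its acceleration. The best steady-state error for a slowly turning reference, which would describe travel around a large circle, also remains open.
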